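# Rigidity of Stationary Geometric Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether spatially stationary Gaussian graphical models over randomly placed vertices exist, and what their graphs look like. Stationarity makes the covariance a function $k$ of the distance. On a line, the Ornstein–Uhlenbeck process is Markov with respect to a path, whichever sites are sampled. We show that this has no analogue in dimension two or higher. For every almost everywhere differentiable $k$ and almost every placement of the vertices, two vertices joined by a chain of distances at which $k'\neq0$ are adjacent in the conditional independence graph. For $p$ uniformly spread vertices, every nonzero Lipschitz covariance therefore produces degrees and edge lengths of order at least $\log p$, which is sharp, and at high density a clique of linear size. Over a Poisson process, the graph is never both connected and locally finite. Finally, we let the model depend on the vertices. Under the assumptions used for model selection with degree bound $d$, the largest attainable correlation in the plane is then of exact order $p^{-1/(2d+2)}$.

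## I. Introduction

### A. Markov Fields over Scattered Sites

A Gaussian graphical model encodes conditional independence by the zeros of its precision matrix [1]. When the variables sit at points of a Euclidean space, it is natural to ask that the graph be sparse and local, and also that congruent groups of sites carry the same distribution. Soloveychik and Tarokh [2] combined these requirements in their *spatially stationary* models over uniformly random vertices. They argued that such graphs can be learned from boundedly many samples. Their motivating examples, however, live on lattices, and they do not ask which models exist over random vertices.

In one dimension there is a classical example. The Ornstein–Uhlenbeck process [3] has a tridiagonal precision matrix at arbitrary sites, and half-integer Matérn kernels have exact banded factorizations [4]. In higher dimensions, work on scattered sites has concentrated on approximate conditional independence, known as the screening effect [5], [6].

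The closest exact results concern continuous index sets. Wong [7] showed that no nontrivial continuous Gaussian field in two or more dimensions is both invariant under rigid motions and Markov of order one. Bolin, Simas and Wallin [8] proved a similar incompatibility on a class of metric graphs. These results concern a whole field and its values on a separating boundary. They do not determine the graph of a finite sample, where every unobserved location has been integrated out and the edges may be arbitrary.

### B. Our Contribution

We prove a rigidity theorem for the graph of an isotropic Gaussian model at generic sites in $\mathbb R^m$, $m\ge2$. Join two sites when the covariance function has nonzero derivative at their distance. Then every connected component of this auxiliary graph is a clique of the graphical model. The statement is exact, holds for any number of sites, and needs no decay, spectral or analyticity assumption. When the covariance function has no flat piece at a nonzero level, it determines all conditional independences. Flat pieces are a real exception, since they can produce any prescribed finite graph with positive probability.

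We then show that this exception does not rescue sparsity in large networks. In particular, for fixed parameters, the stationary class of [2] contains only the edgeless graph with probability tending to one.

Sections II and III give the definitions and assumptions. Section IV states the rigidity theorem, and Section V explains the method. Section VI treats large random networks, and Section VII concludes. The longer proofs are in Appendices A–D.

## II. Stationary Graphical Models

### A. Graphical Models

Let $G=\{y_1,\dots,y_p\}\subset\mathbb R^m$ and $r_{ij}=\|y_i-y_j\|$. Attach to the sites a centered Gaussian vector $(x_1,\dots,x_p)$ with positive definite covariance $\Theta$ and precision $J=\Theta^{-1}$. Its *Markov graph* $\mathcal G$ joins $i\ne j$ when $J_{ij}\neq0$. This is the smallest graph with respect to which the vector is Markov [1].

We write "a.e." for Lebesgue almost everywhere, and "w.h.p." for probability tending to one as $p\to\infty$. The volume of the unit ball is $v_m$.

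### B. Motivation

Conditional independence is an equation in the positions of the sites, so one might expect it never to hold at random sites. Two examples show otherwise.

- **Time Series.** Let $m=1$ and $\Theta_{ij}=e^{-r_{ij}}$. For all distinct sites, $\mathcal G$ is the path through them in increasing order.
- **Separable Fields.** Take the planar covariance function $e^{-|v_1|-|v_2|}$. If three sites increase in both coordinates, the middle variable makes the other two independent. This happens on an open set of configurations.

A rigidity theorem must therefore use both the dimension and the rotations.

### C. Geometry and Stationarity

For $F,H\subset G$ of equal size, let $\rho(F,H)$ be the largest distance between matched points, minimized over matchings and over rigid motions of $H$. Let $d_H(f,g)=\|\sqrt f-\sqrt g\|_2/\sqrt2$ be the Hellinger distance.

**Definition 1** ([2]). A model is *spatially stationary* with constant $\gamma$ if its marginal densities satisfy
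$$d_H(f_F,f_H)\le\gamma\,\rho(F,H)\tag{1}$$
for all $F,H\subset G$ of equal size.

We use (1) only for single sites and pairs. For single sites it says that all variances are equal, and we rescale them to one.

**Lemma 1.** *For a spatially stationary Gaussian model there is a $3\gamma$-Lipschitz function $k$ with*
$$\Theta_{ii}=1,\qquad\Theta_{ij}=k(r_{ij})\quad(i\neq j).\tag{2}$$

*Proof.* See Appendix D. ∎

## III. Gaussian Stationary Graphical Models

### A. Profiles

We call a function $k$ as in (2) a *profile*, and write $K(v)=k(\|v\|)$. It is a *covariance profile* if $K$ is a continuous positive definite function on $\mathbb R^m$, $k(0)\le1$, and (2) is nonsingular at all distinct sites. Such a profile describes an isotropic field observed with independent noise of variance $1-k(0)$.

**Definition 2.** The *slope graph* joins $i\neq j$ when $k'(r_{ij})$ exists and is nonzero. Its connected components are the *clusters*. The profile has *no plateau* if $k'\neq0$ a.e. on $\{k\neq0\}$.

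The Matérn, Gaussian, spherical and Wendland profiles have no plateau.

### B. Technical Assumptions

From now on $m\ge2$. Each result says which of the following assumptions it uses.

**[A1] Bounded Degree.** The degrees of $\mathcal G$ are at most $d\ge1$, and its edges have length at most $\beta$.

**[A2] Diagonal Dominance.** For every $i$, $\sum_{j\neq i}|J_{ij}|\le J_{ii}/2$.

**[A3] Vertex Distribution.** The sites are independent and uniform in a cube $S$ of volume $p/\eta$, with the density $\eta$ fixed.

**Remark 1.** In [2], $m=2$ and $J=I+\theta E$, where $E$ is the adjacency matrix and $d\theta<1/2$. This satisfies [A2], also after rescaling. We allow unequal couplings of either sign.

## IV. Problem Formulation and Rigidity

Fix a profile and draw the sites from any distribution with a density. Which Markov graphs occur with positive probability? Our main result is the following.

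**Proposition 1** (Rigidity). *Let $m\ge2$, and let $k:(0,\infty)\to\mathbb R$ be Borel and a.e. differentiable. For almost every configuration at which (2) is positive definite, and for all vertices $o,a,b$ with $a\neq b$,*
$$J_{oa}\neq0\ \text{ and }\ k'(r_{ab})\neq0\quad\Longrightarrow\quad J_{ob}\neq0.\tag{3}$$
*Consequently every cluster is a clique of $\mathcal G$, and two clusters are joined either by all possible edges or by none.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *If in addition $k$ has no plateau, then for almost every such configuration the following holds. For all $i\ne j$ and all $T$ not containing them, $x_i$ and $x_j$ are independent given $x_T$ if and only if no path of nonzero covariances joins $i$ to $j$ inside $T\cup\{i,j\}$. In particular, $\mathcal G$ is a disjoint union of cliques, so it is complete whenever it is connected.*

*Proof.* Since $k'=0$ a.e. on $\{k=0\}$, the slope graph is a.e. the graph of nonzero covariances. Apply Proposition 1 to $T\cup\{i,j\}$. Different clusters of this set are independent, and each cluster is a clique. ∎

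The plateau hypothesis cannot be dropped.

**Proposition 2** (Plateaus). *For every finite graph $\mathcal H$ there are a compactly supported Lipschitz covariance profile and a nonempty open set of configurations on which $\mathcal G=\mathcal H$.*

*Proof.* See Appendix D. ∎

Two familiar genericity arguments are worth comparing with Proposition 1. If the nonzero covariances could be varied independently, Corollary 1 would be the known generic faithfulness of covariance graphs [9]. Here up to $\binom p2$ entries are tied to only $mp$ coordinates, and Section II-B shows that such ties can destroy faithfulness. For a given analytic kernel, one can instead show that a determinant is not identically zero as a function of the sites, as in [10]. To settle existence, however, one must also exclude profiles designed piece by piece to produce cancellations. We know of no earlier result that does so.

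## V. Approach

Suppose that $x_o$ depends on a set of neighbors, but not on a further site $b$, for a set of configurations of positive measure. The proof has three steps.

1. We differentiate the conditional independence relation in the position of each neighbor. This shows that the vector of covariances with $b$ solves a linear system $\partial_b^i\kappa=-A^i\kappa$ whose matrices do not depend on $b$. Translations thus act on a finite-dimensional space.
2. We show that this action preserves the inner product given by $J$. The neighbors split into classes, and each class defines a linear functional on the Lie algebra of rigid motions whose kernel is a subalgebra. For $m\ge2$, such a functional vanishes on translations.
3. We show that rotations act on the same space. In a finite-dimensional representation of the motion group, translations that act by isometries must act trivially. Hence $\kappa$ has zero derivative in $b$.

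The use of finite-dimensional translation invariant spaces is classical [11], as is the representation-theoretic fact in the last step. The second step is the core of the argument and is a Frobenius-type integrability computation.

## VI. Limits of Sparsity

### A. Finite Networks

The slope graph is a variant of a random geometric graph [12], so Proposition 1 turns sparsity into a percolation problem.

**Proposition 3.** *Assume [A3], and let $k\not\equiv0$ be a fixed Lipschitz covariance profile, with or without plateaus.*

1. *For every $\eta$ there is $c>0$ such that w.h.p. $\mathcal G$ has a clique with at least $c\log p$ vertices and Euclidean diameter at least $c\log p$.*
2. *For every large enough $\eta$ there is $c>0$ such that w.h.p. $\mathcal G$ has a clique with at least $cp$ vertices.*
3. *If $k$ vanishes beyond $r_*$ and $e\eta v_mr_*^m<1$, then w.h.p. all degrees and edge lengths are $O(\log p)$.*

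*Proof.* See Appendix B. ∎

Thus, among fixed Lipschitz covariance profiles, either half of [A1] alone leaves only independent variables. The logarithmic rate is optimal.

### B. Infinite Networks

Now let the sites form a Poisson process $\Pi$ of intensity $\eta$ on $\mathbb R^m$. A vertex has a *finite blanket* if, given finitely many other variables, its variable is independent of all the remaining ones. The model is *locally finite* if every vertex has a finite blanket.

**Proposition 4.** *Let $k$ be a covariance profile.*

1. *If the model is locally finite with positive probability, then $\nu=\operatorname{vol}\{K\neq0\}$ is finite. Hence a proportion $e^{-\eta\nu}>0$ of the variables are independent of all the others.*
2. *If $k$ is a.e. differentiable, then almost surely no vertex of an infinite cluster has a finite blanket. If $k$ also has no plateau, then almost surely the model is locally finite exactly when all clusters are finite.*

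*Proof.* See Appendix C. ∎

So, in contrast with the line, a locally finite model is never connected.

### C. Profiles Adapted to the Sites

Definition 1 allows the profile to be chosen after $G$ is drawn. A sufficiently weak interaction can then be put on any graph, because there are only finitely many distances. The question becomes how strong it can be.

Fix $L>0$. Let $c_p^*$ be the supremum of $\max_{i\neq j}|\Theta_{ij}|$ over all models on $G$ that satisfy [A1], [A2] and (2) with some $L$-Lipschitz profile.

**Proposition 5.** *Under [A3],*
$$\lim_{M\to\infty}\liminf_{p\to\infty}\ \mathbb P\Big[M^{-1}\le p^{\frac1{m(d+1)}}\,c_p^*\le M\Big]=1.$$
*Moreover, each of these models has $|J_{ij}|\le\frac32c_p^*J_{ii}$ for $i\ne j$.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *Fix $\gamma,d,\beta,\eta$ and $0<\theta<1/(2d)$, and assume [A3]. W.h.p., the only graph satisfying [A1] for which $J=I+\theta E$ is spatially stationary with constant $\gamma$ is the edgeless graph.*

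*Proof.* By Lemma 1, an edge would give $\theta\le\frac32c_p^*$ with $L=3\gamma$. ∎

For exactly equal couplings, this also follows by comparing the variances at an isolated and a non-isolated vertex. Proposition 5 shows that adjusting the couplings and the diagonal of $J$ does not remove the obstruction.

## VII. Conclusions

At generic sites in two or more dimensions, an isotropic Gaussian model has exact conditional independences only through zero covariances and flat pieces of its profile. These cannot keep the degrees or edge lengths of a large random network bounded. To cover nontrivial models, the selection guarantees of [2] therefore need either more regular sites or a weaker form of stationarity, for example one that also compares the surroundings of $F$ and $H$. Our results do not restrict approximate sparsity, and we leave non-Gaussian fields open.

## Appendix A. Proof of the Rigidity Theorem

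### A. Differentiation on Measurable Sets

The identities that we differentiate hold only on measurable sets, so we first fix the rules. Call a function on a measurable set $\Omega\subset\mathbb R^n$ *regular* if $\Omega$ is, up to a null set, a countable union of measurable pieces on each of which the function agrees with a $C^1$ function defined near the piece.

By Whitney's theorem [13], an a.e. differentiable function agrees with a $C^1$ function off a set of arbitrarily small measure. Hence $k$ is regular, and so is $(u,v)\mapsto K(u-v)$.

Almost every point of a measurable subset of a line is a limit point of that subset. Together with Fubini's theorem, this gives the following facts.

- A regular function has an a.e. uniquely defined gradient, which obeys the product and chain rules.
- An identity between regular functions that holds a.e. on a measurable set can be differentiated a.e. on that set.
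- If a regular function has an ordinary derivative along the flow of a smooth vector field, this derivative agrees a.e. with the one given by the gradient.

Second derivatives need not commute in this calculus [14], so we verify commutation each time we use it.

**Lemma 2.** *Let $\Omega$ be a measurable set of configurations, and let $u,v$ be two of the sites. Suppose that a.e. on $\Omega$, $\nabla K(u-v)$ equals a finite sum $\sum_lh_l\xi_l$, where the scalars $h_l$ are regular and the vectors $\xi_l$ do not depend on $v$. Then $k'(\|u-v\|)$ is regular on $\Omega$, and its gradient is a scalar multiple of the gradient of $\|u-v\|$.*

*Proof.* Let $T\subset(0,\infty)$ be a countable union of Borel sets on each of which $k'$ agrees with a $C^1$ function, chosen maximal up to null sets. Freeze all coordinates except the first coordinate of $v$. For almost every line so obtained, the function
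$$k'(\|u-v\|)=\langle\nabla K(u-v),u-v\rangle/\|u-v\|$$
is regular on the intersection of $\Omega$ with the line. Away from one point of the line, $\|u-v\|$ is a local diffeomorphism. By maximality, $\|u-v\|\in T$ a.e. on the intersection, and hence a.e. on $\Omega$. Both claims now follow from the chain rule. ∎

### B. First-Order Identities

Fix a finite index set $N$, an element $o\in N$, and $Z\subset N\setminus\{o\}$. Consider sites $y=(y_z)_{z\in N}$ and one further site $b\in\mathbb R^m$. In Lemmas 3–5, $\Theta$ and $J$ are the matrices of $N$ alone, and superscripts $i,j$ denote coordinates in $\mathbb R^m$. Put
$$\kappa=(K(y_z-b))_{z\in N},\qquad\mu=Je_o,\qquad\lambda=J\kappa,\qquad q=\kappa^\top J\kappa .$$

Let $\Omega_1$ be the set of $(y,b)$ such that:

- the sites are distinct, and $k$ is differentiable at all their distances;
- $\Theta$ is positive definite, and no entry of $\mu$ vanishes;
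- the support of $\lambda$ is $Z$, so that $\lambda_o=0$.

This set is invariant under simultaneous rigid motions of all sites. Define the vectors
$$\phi_z=\nabla K(y_z-b),\qquad D_{zu}=\nabla K(y_z-y_u)\ \ (u\ne z),\qquad D_{zz}=0,\qquad w_z=\frac1{\mu_z}\sum_u\mu_uD_{zu}.$$
The matrices $D^i=(D^i_{zu})$ are antisymmetric. Set $W^i=\operatorname{diag}(w_z^i)$ and $B^i=D^i+W^i$. None of these matrices depends on $b$. Write $\partial_z^i=\partial/\partial y_z^i$.

**Lemma 3.** *Almost everywhere on $\Omega_1$, for all $z\in N$,*
$$\phi_z=\sum_u\lambda_uD_{zu}+\lambda_zw_z,\quad\text{that is,}\quad\phi^i=B^i\lambda,\tag{4}$$
$$\partial_z^i\lambda=\lambda_z\,JB^ie_z,\tag{5}$$
$$\partial_z^iq=2\lambda_z^2w_z^i.\tag{6}$$

*Proof.* We have $\partial_z^i\kappa=\phi_z^ie_z$ and $\partial_z^i\Theta=e_ze_z^\top D^i-D^ie_ze_z^\top$. Therefore
$$\partial_z^i\lambda=J\big[(\phi_z^i-(D^i\lambda)_z)e_z+\lambda_zD^ie_z\big].$$
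The $o$-th entry vanishes a.e. on $\Omega_1$, so
$$\mu_z\big(\phi_z^i-(D^i\lambda)_z\big)-\lambda_z(D^i\mu)_z=0.$$
This is (4), and substituting it back gives (5). Finally,
$$\partial_z^iq=2\lambda^\top\partial_z^i\kappa-\lambda^\top(\partial_z^i\Theta)\lambda=2\lambda_z\big(\phi_z^i-(D^i\lambda)_z\big),$$
which is (6). ∎

By (4), Lemma 2 applies to each pair $(y_z,b)$. Hence $\phi_z$ is regular on $\Omega_1$. Writing $\phi_z=-k'(r)\nabla_br$ with $r=\|y_z-b\|$, and using that $\nabla k'(r)$ is a multiple of $\nabla r$, we also get
$$\partial_b^j\phi_z^i=\partial_b^i\phi_z^j.\tag{7}$$

### C. The Integrability Step

Let $\Omega_2$ be the set of $(y,b,b')$ with $(y,b)\in\Omega_1$ and $(y,b')\in\Omega_1$. Primes on $\kappa,\lambda,\phi$ indicate that $b$ is replaced by $b'$.

**Lemma 4.** *Almost everywhere on $\Omega_2$, $\ \sum_z\lambda_z\lambda_z'w_z=0$.*

*Proof.* Write $\Lambda_z=(\lambda_z,\lambda_z')\in\mathbb R^2$. Partition $Z$ into *classes* according to the value of $\lambda_z'/\lambda_z$. There are finitely many partitions, so we may work on the set $\Omega\subset\Omega_2$ where a given one occurs. This set is invariant under rigid motions.

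Fix a class $C$ and an element $z_0\in C$. For $z\in C$ we have $\Lambda_z=t_z\Lambda_{z_0}$, where
$$t_z=\lambda_z/\lambda_{z_0}=\lambda'_z/\lambda'_{z_0}.$$
It suffices to prove that $\omega:=\sum_{z\in C}t_z^2w_z$ vanishes a.e., because $C$ contributes $\lambda_{z_0}\lambda'_{z_0}\omega$ to the sum in the lemma.

Let $\mathfrak g$ be the Lie algebra of vector fields $X(y)=Oy+v$ on $\mathbb R^m$ with $O$ antisymmetric. For $X\in\mathfrak g$ define
$$X_C=\sum_{z\in C}\langle X(y_z),\nabla_{y_z}\rangle,\qquad\sigma(X)=\sum_{z\in C}t_z^2\langle w_z,X(y_z)\rangle .$$
The derivation $X_C$ moves the class $C$ rigidly and fixes all other sites. By (6),
$$X_Cq=h\,\sigma(X),\qquad h:=2\lambda_{z_0}^2>0.\tag{8}$$

*Step 1: regularity.* Let $z\in C$ and $a\in Z\setminus C$. Eliminating $w_z$ between (4) and its primed version gives
$$\lambda'_z\phi_z-\lambda_z\phi'_z=\sum_{u\in Z}(\lambda'_z\lambda_u-\lambda_z\lambda'_u)D_{zu}.$$
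The coefficient of $D_{za}$ is nonzero, and no other vector in this identity depends on $y_a$. So Lemma 2 applies to the pair $(y_z,y_a)$, and $D_{za}$ is regular on $\Omega$.

Now take the inner product of (4) with $t_zX(y_z)$ and sum over $z\in C$. The terms with $z,u\in C$ cancel in pairs. Indeed, $D_{zu}=-D_{uz}$ is parallel to $y_z-y_u$, and is therefore orthogonal to $X(y_z)-X(y_u)$. We obtain
$$\sigma(X)\lambda_{z_0}=\sum_{z\in C}t_z\Big\langle X(y_z),\ \phi_z-\sum_{u\in Z\setminus C}\lambda_uD_{zu}\Big\rangle,\tag{9}$$
and the same identity with primes. In particular, $\sigma(X)$ is regular.

*Step 2: $\sigma(X)$ has zero derivative in every site outside $C$.* Let $\partial$ be a partial derivative in $y_a$, where $a\in N\setminus C$. Then $\Lambda_{z_0}\notin\mathbb R\Lambda_a$, also when $\Lambda_a=0$. By (5), $\partial\Lambda_u\in\mathbb R\Lambda_a$ for every $u$.

Differentiating $\Lambda_z=t_z\Lambda_{z_0}$ gives $(\partial t_z)\Lambda_{z_0}\in\mathbb R\Lambda_a$, so $\partial t_z=0$. Next differentiate (9) and its primed version, viewed as one identity in $\mathbb R^2$. The vectors $\phi_z,\phi_z'$ do not depend on $y_a$. The vector $D_{zu}$ does so only for $u=a$, and then it multiplies $\Lambda_a$. Hence $(\partial\sigma(X))\Lambda_{z_0}\in\mathbb R\Lambda_a$, and $\partial\sigma(X)=0$.

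The derivatives in $b$ and $b'$ vanish too. The vectors $w_z$ involve neither site, and $t_z$ has one expression without $b$ and another without $b'$.

*Step 3: invariance.* Move all sites by the flow $g_s$ of $Y\in\mathfrak g$, and let $O_s$ be the linear part of $g_s$. Then $t_z$ is unchanged and $w_z$ becomes $O_sw_z$. So $\sigma(X)$ becomes $\sum_{z\in C}t_z^2\langle w_z,O_s^\top X(g_sy_z)\rangle$, whose derivative at $s=0$ is $\sigma([Y,X])$. By Step 2, only the motion of $C$ contributes to this derivative. Thus
$$Y_C\,\sigma(X)=\sigma([Y,X]).\tag{10}$$

*Step 4: commutation.* We claim that
$$X_C(Y_Cq)-Y_C(X_Cq)=[X,Y]_C\,q.\tag{11}$$
Since $\lambda$ is supported on $Z$, we have $q=\kappa_Z^\top\Theta_Z^{-1}\kappa_Z$ on $\Omega$, where $\Theta_Z$ is the principal submatrix on $Z$. This is a smooth function $\Psi$ of the values $k(r_e)$, where $e$ runs over the pairs in $Z\cup\{b\}$ and $r_e$ is the length of $e$. Hence
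$$X_Cq=\sum_e\Psi_e\,k'(r_e)\,X_Cr_e ,$$
with subscripts on $\Psi$ denoting partial derivatives.

Only pairs with exactly one end in $C$ contribute, because $X_Cr_e\equiv0$ for the others. We have shown that Lemma 2 applies to all these pairs, so $\nabla k'(r_e)=\chi_e\nabla r_e$ for some scalars $\chi_e$. Summing over such pairs only,
$$Y_C(X_Cq)=\sum_{e,f}\Psi_{ef}k'(r_e)k'(r_f)X_Cr_e\,Y_Cr_f+\sum_e\Psi_e\chi_e\,X_Cr_e\,Y_Cr_e+\sum_e\Psi_ek'(r_e)\,Y_CX_Cr_e .$$
The first two sums are symmetric in $X$ and $Y$, and $r_e$ is smooth. This proves (11).

*Step 5: conclusion.* Substituting (8) and (10) into (11) gives
$$h\,\sigma([X,Y])=(Y_Ch)\,\sigma(X)-(X_Ch)\,\sigma(Y).\tag{12}$$
By bilinearity, at almost every point of $\Omega$ this holds for all $X,Y\in\mathfrak g$ simultaneously.

Suppose that $\omega\neq0$ at such a point. Since $m\ge2$, there is a unit vector $v\perp\omega$. The constant field $X\equiv v$ has $\sigma(X)=\langle\omega,v\rangle=0$. Let
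$$Y(y)=(\omega v^\top-v\omega^\top)y+s\omega,$$
with $s$ chosen so that $\sigma(Y)=0$. Then $[X,Y]$ is the constant field $\omega$, and (12) reads $h\|\omega\|^2=0$. This is a contradiction. ∎

### D. Translations Act Trivially

**Lemma 5.** *Almost everywhere on $\Omega_1$, $\ \phi_z=0$ for all $z\in N$.*

*Proof.* By Fubini's theorem, we may fix $y$ such that $U=\{b:(y,b)\in\Omega_1\}$ has positive measure and the preceding identities hold a.e. on $U$ and on $U\times U$. The matrices $A^i=B^iJ$ are then constant, and (4) becomes
$$\partial_b^i\kappa=-\phi^i=-A^i\kappa\quad\text{a.e. on }U.\tag{13}$$
Let $V$ be the smallest subspace of $\mathbb R^N$ that contains $\kappa(b)$ for almost every $b\in U$. A linear identity that holds for almost every $\kappa(b)$ holds on all of $V$.

For $\xi\perp V$, differentiating $\xi^\top\kappa=0$ gives $\xi^\top A^i\kappa=0$. Thus $A^iV\subset V$. By (7) and (13), the $A^i$ commute on $V$. By Lemma 4,
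$$\kappa'^\top JA^i\kappa+\kappa^\top JA^i\kappa'=\lambda'^\top\big(B^i+(B^i)^\top\big)\lambda=2\lambda'^\top W^i\lambda=0 .$$
So each $A^i$ is skew-adjoint on $V$ for the inner product given by $J$.

Fix $i\neq j$. Let $\Xi^i=\operatorname{diag}(y_z^i)$ and $R=\Xi^iA^j-\Xi^jA^i$. Since $\phi_z$ is parallel to $y_z-b$,
$$R\kappa=(b^iA^j-b^jA^i)\kappa .$$
In particular, $RV\subset V$. Differentiating in $b^i$ and using commutativity, we get $-RA^i\kappa=A^j\kappa-A^iR\kappa$. So $A^j=A^iR-RA^i$ on $V$. Taking traces on $V$,
$$\operatorname{tr}(A^jA^j)=\operatorname{tr}\big((A^jA^i-A^iA^j)R\big)=0 .$$
A skew-adjoint operator whose square has zero trace is zero. Hence $\phi^j=A^j\kappa=0$ a.e., for every $j$. ∎

*Proof of Proposition 1.* Return to $p$ distinct sites, with $k$ differentiable at all their distances. Let $N=\{u:J_{ou}\neq0\}$, which contains $o$, and let $b\notin N$ be a vertex. Let $\mu$ be the restriction of $Je_o$ to $N$.

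The rows of $\Theta Je_o=e_o$ indexed by $N$ give $\Theta_N\mu=e_o$. The row $b$ gives $\kappa^\top\mu=0$, that is, $\lambda_o=0$. So $((y_z)_{z\in N},y_b)$ belongs to one of the sets $\Omega_1$.

There are finitely many choices of $N,o,Z,b$. By Lemma 5, outside a null set of configurations $k'(r_{ab})=0$ for all $a\in N$. This is (3). It says that the support of every row of $J$ is a union of clusters. The remaining claims follow because $J$ is symmetric with positive diagonal. ∎

## Appendix B. Random Geometric Sets

Under [A3], we can couple $G$ with a Poisson process $\Pi_0$ of intensity $\eta/2$ so that $\Pi_0\cap S\subset G$ w.h.p. Also, counting spanning trees shows that the expected number of $n$-point subsets of $G$ that are connected by steps of length at most $r$ is at most
$$\binom pn n^{n-2}\Big(\frac{\eta v_mr^m}p\Big)^{n-1}\le ep\,(e\eta v_mr^m)^{n-1}.\tag{14}$$

*Proof of Proposition 3.* If $k$ is a nonzero constant, then $\mathcal G$ is complete. Otherwise, since $k$ is Lipschitz, the set $\Gamma=\{v:k'(\|v\|)\neq0\}$ has positive volume. By Proposition 1, for the first two parts it suffices to find large clusters in $\Pi_0\cap S$.

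1\) Choose $t>0$ and a bounded set $\Gamma_0\subset\Gamma$ of positive volume on which the first coordinate lies in $(t,2t)$. Let $n=\lceil c_0\log p\rceil$. For a large constant $C$, pack $S$ with order $p/n^m$ disjoint cubes of side $Cn$.

In each cube, search for a point $u_0\in\Pi_0$ in the central subcube of side $t$, and then successively for points $u_{l+1}\in u_l+\Gamma_0$. The searched regions are disjoint, as their first coordinates show. So the search reaches $u_n$ with probability at least $\pi_0^{n+1}$, for a constant $\pi_0>0$. For small $c_0$ and large $p$, this exceeds $p^{-1/2}$. The cubes are independent, so w.h.p. some search succeeds. Its points lie in one cluster, and $\|u_n-u_0\|\ge nt$.

2\) Let $r_0>0$ be a density point of $\{k'\neq0\}$. For $z\in\mathbb Z^m$, let $Q_z$ be the ball of radius $\varepsilon$ about $r_0z$. If $u\in Q_z$ and $z'$ is a lattice neighbor of $z$, then all distances from $u$ to $Q_{z'}$ are within $2\varepsilon$ of $r_0$. Each sphere about $u$ meets $Q_{z'}$ in area $O(\varepsilon^{m-1})$. We can therefore fix $\varepsilon<r_0/2$ so small that $u+\Gamma$ always covers nine tenths of $Q_{z'}$.

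Call $z$ *good* if $Q_z$ contains a point of $\Pi_0$, and each such point is adjacent in the slope graph to more than half of the points in each neighboring ball. Two points in a good ball have a common neighbor. So the balls of a connected set of good lattice sites have all their points in one cluster.

Goodness has a bounded range of dependence. By the Chernoff bound and a union bound over the points of $Q_z$, its probability tends to one as $\eta\to\infty$. We now use two standard theorems.

- A site percolation with a given finite range of dependence and marginals close enough to one dominates Bernoulli percolation with any prescribed parameter below one [15].
- For $m\ge2$ and parameter close enough to one, Bernoulli site percolation in a box has a cluster containing at least half of the sites, with probability tending to one as the box grows [16].

Apply these to a box of order $p$ lattice sites whose balls and neighboring balls lie in $S$.

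3\) By (14), w.h.p. no set of $\lceil C\log p\rceil$ sites is connected by steps of length at most $r_*$, for a large constant $C$. The matrix $\Theta$, and hence $J$, is then block diagonal, with blocks of size and diameter $O(\log p)$. ∎

*Proof of Proposition 5.* Consider an admissible model with $c=\max_{i\neq j}|\Theta_{ij}|>0$. For $i\neq j$, the equation $(J\Theta)_{ij}=0$ and [A2] give
$$|\Theta_{ij}+J_{ij}/J_{ii}|\le c/2.\tag{15}$$
This proves the bound on $J_{ij}$. It also shows that non-adjacent vertices have $|\Theta_{ij}|\le c/2$. So $c$ is attained on an edge, and $c=|k(r_0)|$ for some $r_0\le\beta$.

*Upper bound.* Let $\delta=Mp^{-1/(m(d+1))}$, with $p$ so large that $\delta\le1$. For an integer $0\le l\le\beta/\delta$, let $\mathcal E_l$ be the event that some vertex has $d+1$ others at distances in $[l\delta,(l+1)\delta]$.

Suppose that all the $\mathcal E_l$ occur, and take the interval containing $r_0$. One of the $d+1$ vertices is not adjacent to the central one. Hence $c-L\delta\le c/2$, and so $c_p^*\le2L\delta$.

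To estimate $\mathbb P[\mathcal E_l]$, split $\Pi_0$ into two independent Poisson processes of equal intensity. Pack $S$ with order $p$ disjoint cubes of side $2\beta+3$. In each cube, look for a point of the first process in the central unit cube, and then for $d+1$ points of the second in the shell around that point. The volume of the shell is bounded above by a constant and below by $v_m(l+1)\delta^m$. So each cube succeeds with probability at least $c_1(l+1)M^{m(d+1)}/p$. The probability that some $\mathcal E_l$ fails is therefore at most
$$o(1)+\sum_{l\ge0}\exp\big(-c_2(l+1)M^{m(d+1)}\big),$$
where $c_1,c_2>0$ do not depend on $M$. The sum tends to zero as $M\to\infty$.

*Lower bound.* Now let $\delta=M^{-1}p^{-1/(m(d+1))}$ and $k(r)=L(\delta-r)_+$. By (14) with $n=d+2$, with probability $1-O(M^{-m(d+1)})$ the matrix (2) is block diagonal with blocks of size at most $d+1$. Each block is $I+O(\delta)$ and has diameter at most $d\delta$. For large $p$, the matrix is thus positive definite and satisfies [A1] and [A2].

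Since $p\delta^m\to\infty$, the same packing argument shows that w.h.p. two sites are within $\delta/2$ of each other. Their correlation is at least $L\delta/2$. ∎

## Appendix C. Infinite Networks

*Proof of Proposition 4.* 1) By Schoenberg's theorem [17], $K$ is a mixture of Fourier transforms of uniform measures on spheres centered at the origin. For $m\ge2$, these transforms vanish at infinity unless the radius is zero. So $K=c+K_0$, where $c\ge0$ and $K_0$ is positive definite and vanishes at infinity.

Let $\mathcal F$ be the space of continuous functions that vanish off a set of finite volume, and let $\tau_v$ denote translation by $v$. We first show that $K_0\in\mathcal F$. Suppose not.

*Step 1: a linear dependence.* For $y=(y_1,\dots,y_n)$, put $\mu=\Theta(y)^{-1}e_1$ and $g_y=\sum_a\mu_a\tau_{y_a}K$. If $y_2,\dots,y_n$ form a blanket of $y_1$, then $g_y$ vanishes on the rest of $\Pi$. By the multivariate Mecke formula [18], the expected number of $n$-tuples of $\Pi$ with the latter property is
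$$\eta^n\int\exp\big(-\eta\operatorname{vol}\{g_y\neq0\}\big)\,dy .$$
This is positive for some $n$, so $g_y\in\mathcal F$ for a set of $y$ of positive measure. For such $y$, the limit $c\sum_a\mu_a$ of $g_y$ at infinity is zero. Hence the functions $\tau_{y_a}K_0$ are linearly dependent modulo $\mathcal F$.

*Step 2: an invariant vector.* We work modulo $\mathcal F$. The sets below are projections of Borel sets and are therefore measurable. Take the least $n$ for which the dependent $n$-tuples have positive measure. By Fubini's theorem, there is a finite-dimensional space $V$ such that $U=\{y\in\mathbb R^m:\tau_yK_0\in V\}$ has positive measure. Choose such a $V$ of least dimension.

For small $v$, the set $U\cap(U+v)$ has positive measure, so $V\cap\tau_vV=V$ by minimality. Thus $V$ is translation invariant and equals the span of all translates of $K_0$. In particular, it is nonzero and rotation invariant.

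The translations commute, so they have a common eigenvector in the complexification of $V$. The finitely many characters $\chi$ of $\mathbb R^m$ that arise in this way are permuted by $SO(m)$. This action is trivial, because every rotation has roots of all orders. Hence $\chi(v)=\chi(-v)$, so $\chi(2v)=1$ for all $v$. We conclude that there is a real linear combination $h\notin\mathcal F$ of translates of $K_0$ such that
$$\ell(v):=\operatorname{vol}\{\tau_vh\neq h\}<\infty\quad\text{for all }v .$$

*Step 3: isoperimetry.* The function $\ell$ is measurable, even and subadditive. By Steinhaus' theorem it is bounded on $Q=[0,1]^m$, say by $\ell_*$. For $\varepsilon>0$, the set $E=\{|h|>\varepsilon\}$ is bounded. The function $u=\mathbf 1_E*\mathbf 1_Q$ satisfies
$$\|u-\mathbf 1_E\|_1\le\ell_*,\qquad\|\partial_iu\|_1\le\operatorname{vol}\big(E\triangle(E+e_i)\big)\le\ell_* .$$
The Sobolev inequality $\|u\|_{m/(m-1)}\le\sum_i\|\partial_iu\|_1$ now gives
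$$\operatorname{vol}E\le\operatorname{vol}\{u\ge\tfrac12\}+2\|u-\mathbf 1_E\|_1\le(2m\ell_*)^{m/(m-1)}+2\ell_* .$$
Letting $\varepsilon\to0$ yields $h\in\mathcal F$, a contradiction. Hence $K_0\in\mathcal F$.

*Step 4: the constant vanishes.* Call a vertex *lonely* if $K_0$ vanishes at its differences with all other vertices. Since $K_0\in\mathcal F$, by ergodicity there are almost surely infinitely many lonely vertices.

On any finite set of sites, $\Theta_0=\Theta-c\mathbf 1\mathbf 1^\top$ is positive definite. Indeed, either $K_0$ is nonzero and integrable, so that it has a continuous nonzero spectral density, or $K_0=0$ and $\Theta_0=(1-c)I$ with $c<1$. If the set contains two lonely vertices $o$ and $b$, the Sherman–Morrison formula gives
$$J_{ob}=-\frac{c}{(1-c)^2\,(1+c\,\mathbf 1^\top\Theta_0^{-1}\mathbf 1)} .$$
If $c>0$, every finite blanket of $o$ would therefore contain all other lonely vertices, which is impossible. So $c=0$ and $\nu<\infty$. The lonely vertices have proportion $e^{-\eta\nu}$, and their variables are independent of all the others.

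2\) Almost surely, (3) holds for every finite subset of $\Pi$. Let $T$ be a finite blanket of $o$. For every finite $F\supset T\cup\{o\}$, the $o$-th row of $\Theta_F^{-1}$ is supported in $T\cup\{o\}$. So the cluster of $o$ within $F$ lies in $T\cup\{o\}$. Letting $F$ increase to $\Pi$ shows that the cluster of $o$ is finite.

If $k$ has no plateau, then different clusters are independent. A finite cluster then provides a blanket for each of its vertices. ∎

## Appendix D. Gaussian Profiles

*Proof of Lemma 1.* For a standard Gaussian pair with correlation $c$, the product of the two coordinates is positive with probability $\frac12+\frac1\pi\arcsin c$. Total variation distance is at most $\sqrt2\,d_H$. Aligning the midpoints and directions of two pairs shows that $\rho(\{y_i,y_j\},\{y_u,y_v\})\le|r_{ij}-r_{uv}|/2$. Therefore
$$|\Theta_{ij}-\Theta_{uv}|\le|\arcsin\Theta_{ij}-\arcsin\Theta_{uv}|\le\frac{\pi\gamma}{\sqrt2}\,|r_{ij}-r_{uv}| .$$
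Interpolate linearly between the observed distances, and extend by constants. ∎

*Proof of Proposition 2.* Choose sites whose distances are distinct and larger than one. Take smooth functions $\chi_{ij}$ with disjoint compact supports in $(1,\infty)$ and with $\chi_{ij}=1$ near $r_{ij}$. Let $E$ be the adjacency matrix of $\mathcal H$, and let $\Theta^\varepsilon$ be the correlation matrix of $(I+\varepsilon E)^{-1}$. Its Markov graph is $\mathcal H$, and its off-diagonal entries are $O(\varepsilon)$.

Let $\psi$ be a smooth radial positive definite function supported in the unit ball, with $\psi(0)=1$. Put
$$K(v)=\tfrac12e^{-\|v\|}\psi(v)+\sum_{i<j}\Theta^\varepsilon_{ij}\,\chi_{ij}(\|v\|).$$
The Fourier transform of $e^{-\|v\|}$ is a positive multiple of $(1+\|\xi\|^2)^{-(m+1)/2}$, and $\hat\psi\ge0$. So the transform of the first term is at least $c(1+\|\xi\|)^{-m-1}$ for some $c>0$. The transform of the sum is $O(\varepsilon(1+\|\xi\|)^{-m-1})$.

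For small $\varepsilon$ we thus have $\hat K>0$, so $k$ is a compactly supported Lipschitz covariance profile. For all configurations near the chosen one, the matrix (2) equals $\Theta^\varepsilon$. ∎

## References

[1] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[2] I. Soloveychik and V. Tarokh, "Stationary geometric graphical model selection," arXiv:1806.03571, 2018.

[3] J. L. Doob, "The Brownian movement and stochastic equations," *Ann. of Math.*, vol. 43, 1942.

[4] H. Chen, L. Ding, and R. Tuo, "Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] M. L. Stein, "When does the screening effect hold?" *Ann. Statist.*, vol. 39, 2011.

[6] F. Schäfer, M. Katzfuss, and H. Owhadi, "Sparse Cholesky factorization by Kullback–Leibler minimization," *SIAM J. Sci. Comput.*, vol. 43, 2021.

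[7] E. Wong, "Two-dimensional random fields and representation of images," *SIAM J. Appl. Math.*, vol. 16, 1968.

[8] D. Bolin, A. B. Simas, and J. Wallin, "Markov properties of Gaussian random fields on compact metric graphs," arXiv:2304.03190, 2023.

[9] J. M. Peña, "Reading dependencies from covariance graphs," arXiv:1010.4504, 2010.

[10] A. Sommariva and M. Vianello, "Unisolvence of unsymmetric random Kansa collocation by Gaussians and other analytic RBF vanishing at infinity," arXiv:2405.18550, 2024.

[11] P. M. Anselone and J. Korevaar, "Translation invariant subspaces of finite dimension," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[12] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

[13] H. Whitney, "On totally differentiable and smooth functions," *Pacific J. Math.*, vol. 1, 1951.

[14] G. Alberti, "A Lusin type theorem for gradients," *J. Funct. Anal.*, vol. 100, 1991.

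[15] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[16] J.-D. Deuschel and A. Pisztora, "Surface order large deviations for high-density percolation," *Probab. Theory Related Fields*, vol. 104, 1996.

[17] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, 1938.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
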